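# Every Local Minimum of a Block-Weighted Masked Linear VAE Identifies the Private and Shared Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a masked autoencoder separates the factors private to a domain from those shared between domains. For a linear decoder and two noiseless domains, this is known to happen at the global minimum of an $\ell_0$ penalty. We extend that result to any number of domains, to hierarchical sharing and to noisy data, and we prove it for the local minima of a differentiable objective. The objective is a $\beta$-VAE with one KL weight per block, whose encoder infers private blocks before shared ones. All its second-order stationary points are global minima, on every dataset. Whenever the $\ell_0$ penalty identifies the factors and the noise is small, each such point determines their dimensions exactly and their values with error linear in the noise. The guarantee fails if the KL weights are equal, if the posterior factorizes, or if the masks are not hierarchical.

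## 1. Introduction

Datasets collected in different places often vary for partly the same reasons. Consider scans from several hospitals. Anatomy varies in all of them, some artifacts occur only in hospitals that use the same scanner, and others occur at one site. A useful representation should store each source of variation once, in a block that is switched on only where it is needed.

The paper *Learning Switchable Representation with Masked Decoding and Sparse Encoding* (Anonymous), which we call LSR, pursues this goal with a masked decoder and a sparse encoder. Its Proposition 2.1 shows that, for two noiseless domains and a linear decoder, the representation with the smallest weighted number of active units recovers the true blocks. Because $\ell_0$ problems are hard in general, LSR trains a $\beta$-VAE instead. The proposition does not cover that objective, its local minima, or noise.

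In this work we close these gaps for linear decoders.

- We extend the $\ell_0$ result to every hierarchy of domains, and find the exact range of valid penalties when there is one shared block (Theorem 2.1). The decoder may be overcomplete, and no single domain has to show all the shared variation.
- We give a masked VAE with no spurious local minima on any dataset (Theorem 2.2).
- Our main result is that every local minimum of this VAE recovers the factors whenever the $\ell_0$ penalty does, with unknown dimensions and arbitrary small noise (Theorem 2.3).

## 2. Method

There are $L$ domains with $n_1,\dots,n_L$ samples in $\mathbb R^d$, and $n=\sum_k n_k$. A mask is a family $\mathcal H$ of nonempty subsets of $\{1,\dots,L\}$ containing every singleton $\{k\}$, which we write as $k$. The decoder uses block $J\in\mathcal H$ exactly in the domains $k\in J$.

Unless stated otherwise, $\mathcal H$ is a *hierarchy*: any two members are nested or disjoint. The parent $p(J)$ is the smallest member strictly containing $J$, or a dummy index $o$ if there is none. The mask of LSR is the *flat* hierarchy, made of the singletons and $\mathrm{sh}=\{1,\dots,L\}$, with $L\ge2$.

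Data and code matrices have one row per sample and are divided by $\sqrt n$. We write $Y^{(J)}$ for $Y$ with the rows outside $J$ set to zero, $\|\cdot\|$ for the spectral norm, and $\pi_J=\sum_{k\in J}n_k/n$. A *representation* of clean data $X_0\in\mathbb R^{n\times d}$ is a decomposition

$$X_0=\sum_{J\in\mathcal H}Z_JW_J,\qquad Z_J=Z_J^{(J)}\in\mathbb R^{n\times m_J},\quad W_J\in\mathbb R^{m_J\times d}.\tag{1}$$

It is *orthogonal* if $Z_I^\top Z_J=0$ for $I\ne J$, as LSR assumes. The loadings $W_J$ need not be orthogonal. Put

$$V_k=\operatorname{row}(X_0^{(k)}),\qquad T_J=\sum_{I\supseteq J}\operatorname{row}(W_I),\qquad T_o=0.$$

Let $P_J$ be the orthogonal projector onto $T_J$. Let $W_{\ge J}$ stack the $W_I$ with $I\supseteq J$, and put $Z_{\ge J}=[Z_I]_{I\supseteq J}$ and $Z_{>J}=[Z_I]_{I\supsetneq J}$.

**Identifiability** Given weights $\lambda_J>0$, the cost of (1) is $\sum_J\lambda_Jm_J$. This is the weighted count of nonzero columns used in LSR. The weights *identify* an orthogonal representation $(Z,W)$ if every cheapest orthogonal representation of $X_0$ has the form $(Z_JG_J,\,G_J^{-1}W_J)_J$ with invertible $G_J$.

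**Theorem 2.1.**

*(a) Suppose $\sum_Ja_J\lambda_J\neq0$ for every nonzero integer vector $a$ with all $|a_J|\le d$. Then every $X_0$ has an orthogonal representation that the weights identify.*

*(b) Take the flat mask with $\lambda_k=1$ and $\lambda_{\rm sh}=\lambda>0$. Let $(Z,W)$ be orthogonal, with each $Z_J$ of full column rank and each $W_{\ge k}$ of full row rank. Put $S=T_{\rm sh}$ and $h(U)=\sum_k\dim(V_k\cap U)$. The weights identify $(Z,W)$ if and only if*

$$\max_{U\supsetneq S}\frac{h(U)-h(S)}{\dim U-\dim S}<\lambda<\min_{U\subsetneq S}\frac{h(S)-h(U)}{\dim S-\dim U},\tag{2}$$

*where $U$ ranges over subspaces, $\max\emptyset=0$ and $\min\emptyset=\infty$.*

LSR also assumes that the matrices $Z_{\rm sh}^{(k)}$ have the same kernel. In that case (2) contains the interval $(L-1,L)$ if $\bigcap_kV_k=S$, and contains $(1,L)$ if the whole decoder is injective. If $\bigcap_kV_k=S$ and competitors must also obey the kernel condition, every $0<\lambda<L$ works. For $L=2$ this is the range in LSR. Appendix A proves these statements.

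**Implementation by VAE** Give every block $d$ units, with decoder $\hat W_J\in\mathbb R^{d\times d}$, so that no latent dimension has to be known. For a sample $x$ of domain $k$, the encoder draws the blocks $J\ni k$ in increasing order of $J$. Each may depend on the blocks $z_{<J}$ already drawn. Masked blocks are left at the prior. The loss is

$$\mathbb E_q\Big[\frac1{2\sigma^2}\Big\|x-\sum_{J\ni k}\hat W_J^\top z_J\Big\|^2+\sum_{J\ni k}\beta_J\,\mathrm{KL}\big(q(z_J\mid x,k,z_{<J})\,\|\,N(0,\mathrm{Id})\big)\Big].\tag{3}$$

As in the analysis of LSR, the encoder is nonparametric. For observed data $X$, define

$$\Gamma_k=X^{(k)\top}X^{(k)},\quad \lambda_J=\pi_J\beta_J,\quad M_J=\hat W_J^\top\hat W_J/\beta_J,\quad \Sigma_o=\sigma^2\mathrm{Id},\quad \Sigma_J=\Sigma_{p(J)}+M_J .$$

Appendix B shows that twice the average loss, at the best encoder, is

$$F(\hat W)=\sum_k\operatorname{tr}(\Sigma_k^{-1}\Gamma_k)+\sum_J\lambda_J\big(\log\det\Sigma_J-\log\det\Sigma_{p(J)}\big),\tag{4}$$

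and that the encoder means are $\hat Z_J=\beta_J^{-1}\sum_{k\in J}X^{(k)}\Sigma_k^{-1}\hat W_J^\top$. Orthogonality of the codes is not imposed.

A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point.

**Theorem 2.2.** *For all data $X$, all $\sigma>0$ and all $\beta_J>0$, the function $F$ attains its minimum, and every second-order stationary point is a global minimizer. For fixed $X,\sigma$ and almost every $\beta$, the minimizer is unique up to an orthogonal transformation within each block.*

A trained decoder may contain weak surplus units, which the following *read-out* removes.

1. Set $\hat T_o=0$ and go down the hierarchy. With $Q$ the projector onto $\hat T_{p(J)}^\perp$, obtain $\hat T_J$ by adding to $\hat T_{p(J)}$ the eigenvectors of $Q\Sigma_JQ$ with eigenvalue above $\sigma$. Let $\hat P_J$ project onto $\hat T_J$.
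2. Orthogonalize the column spaces of the matrices $X^{(J)}(\hat P_J-\hat P_{p(J)})$, from small $J$ to large $J$. Let $\hat X_J$ be the projection of $X$ onto the $J$th resulting space.

**Theorem 2.3.** *Suppose the weights $\lambda_J=\pi_J\beta_J$ identify $(Z,W)$. There are $\sigma_0,K,c>0$, depending only on $(Z,W)$ and $\beta$, such that the following holds. Let $0<\sigma\le\sigma_0$, let $X=X_0+E$ with $\|E\|\le\sigma$, and let $\hat W$ be any second-order stationary point of $F$.*

*(a) For every $J$, the read-out satisfies*

$$\dim\hat T_J-\dim\hat T_{p(J)}=m_J,\qquad\|\hat X_J-Z_JW_J\|\le K\sigma .$$

*(b) Normalize the true blocks so that $Z_J^\top Z_J=\lambda_J\mathrm{Id}$. Suppose that $\|E\|\le c\sigma$ and that, for every $J$,*

$$\Big\|\sum_{I\subsetneq J}\lambda_I(P_I-P_{p(I)})\Big\|<\lambda_J,\qquad \big\|Z_{>J}^{(J)}\big\|^2<\lambda_J .\tag{5}$$

*Then no read-out is needed: $\operatorname{rank}\hat W_J=m_J$ and $\|\hat Z_J\hat W_J-Z_JW_J\|\le K\sigma$ for every $J$.*

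In (b), multiplying by the pseudoinverse $W_J^+$ shows that the encoder means give $Z_J$ up to mixing within the block. Taking $\sigma$ proportional to $\|E\|$ makes the error linear in the noise. This order cannot be improved, since $E$ may be a multiple of $X_0$. For weights as in Theorem 2.1(a), part (a) applies to the sparsest representation of every $X_0$.

The hypotheses can always be met when each factor behaves alike in the domains that use it.

**Corollary 2.4.** *Suppose that each $Z_J$ has the same nonsingular second moment per sample in all domains of $J$, and that distinct blocks are orthogonal within each domain. Suppose also that each $W_{\ge k}$ has full row rank and that $T_J=\bigcap_{k\in J}T_k$ for all $J$. Then the weights identify $(Z,W)$ and (5) holds for every $\beta$ that is close enough to $(1,\dots,1)$ and strictly decreases from child to parent.*

*For the flat mask with equal sample sizes and $\beta_k=1$, it suffices that*

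$$\Big\|\frac1L\sum_k(P_k-P_{\rm sh})\Big\|<\beta_{\rm sh}<1.\tag{6}$$

The VAE trained in LSR has a single $\beta$ and a diagonal posterior. Each choice breaks the guarantee, and so does leaving the class of hierarchies.

**Proposition 2.5.**

*(a) If all $\beta_J$ are equal, then on every dataset $F$ has a global minimizer in which all non-singleton blocks vanish.*

*(b) If the posterior must factorize over blocks, or over coordinates, then for every dataset, every $\beta$ and all small $\sigma$ there is a local minimizer in which all non-singleton blocks vanish.*

*(c) If $\mathcal H$ is not a hierarchy, then for every fixed encoding order of the blocks there are data, $\beta$ and $\sigma$ for which (3), at the best encoder, has a non-global local minimum.*

With two equally large domains, a single $\beta$ corresponds to $\lambda=2$. This is exactly the endpoint that Proposition 2.1 of LSR excludes.

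**Related Work** Joint and individual linear structure has a long literature, including JIVE (Lock et al., 2013) and its partially shared extensions (Prothero et al., 2022). Gu et al. (2026) identify uncorrelated shared and private factors from many environments when the shared loading space is the largest one common to all of them. Identifiability in the flat case $S=\bigcap_kV_k$ is therefore not our contribution. Yang and Ma (2025) give statistical rates for a spectral method in that case, which we do not improve.

Among optimization-based methods, Personalized PCA (Shi and Kontar, 2024) uses given ranks and orthogonal loadings, and reaches the truth from a suitable initialization. The left side of (6) is the quantity in its misalignment condition. Cui and Xu (2026) characterize identifiability of block-structured models of known dimension, and prove local strong convexity near the truth. Xu et al. (2024) identify masked latents from sparsity and exact reconstruction under injective mixing. Theorem 2.3 needs no ranks, no initialization and no globally injective decoder, and it allows $\bigcap_kV_k=0$. Nonlinear decoders are treated by Shrestha and Fu (2025) and Moran and Krishnan (2026) under distributional or anchor assumptions. Their results and ours do not imply each other.

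For one domain, linear VAEs have no spurious local optima (Lucas et al., 2019). Dang et al. (2024) compute global optima of linear hierarchical VAEs with separate KL weights. Dai and Wipf (2019) showed that the VAE loss counts active dimensions as $\sigma\to0$. The closest work in spirit is Wipf (2023), who gives conditions under which all local minima of a VAE solve a sparse multiple-response regression problem.

Our tools also have precedents. The sum-and-intersection argument for Theorem 2.1 is the standard one behind Harder–Narasimhan filtrations. The ray argument in Appendix C adapts the Kempf–Ness approach to quiver stability (King, 1994). Dimension-ratio thresholds like (2) occur in robust subspace recovery (Hardt and Moitra, 2013; Chindris and Kline, 2021). Wiesel (2012) and Zhang (2016) use geodesic convexity for covariance estimation and subspace recovery. To our knowledge, it is new that a masked VAE has this structure and that its local minima solve the private/shared sparsity problem.

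## 3. Examples

We illustrate the results with two exact calculations.

**Two Planes** Let two equally large domains span planes in $\mathbb R^3$ that meet along the shared axis at an angle $\alpha\in(0,\pi/2]$. Let the shared factor have the same second moment in both, and be orthogonal to the private factors. Then (6) reads $(1+\cos\alpha)/2<\beta_{\rm sh}<1$. In this range and for small $\sigma$, every local minimum has rank one in each of its three blocks. With the read-out, the whole range $1/2<\beta_{\rm sh}<1$ works.

**Sharing Without Intersection** Let $\dim S=s$ with $2\le s<d/2$, and let $L\ge d-s$. In domain $k$, the shared factors move only along one vector $v_k\in S$, and there is one private loading $w_k$. Assume that any $s$ of the $v_k$ are independent, and that any $d-s$ of the $w_k$ are independent modulo $S$. Then $V_k\cap V_l=0$ for $k\ne l$, and the number $s+L$ of factors can far exceed $d$.

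A subspace $U\subsetneq S$ contains at most $\dim U$ of the $v_k$. A subspace with $S\subseteq U\subsetneq\mathbb R^d$ contains at most $\dim U-s$ of the $w_k$. The extremes in (2) are therefore attained at $U=\mathbb R^d$ and $U=0$, which gives $L/(d-s)<\lambda<L/s$. With equal sample sizes and $\beta_k=1$, Theorem 2.3(a) recovers all blocks whenever $1/(d-s)<\beta_{\rm sh}<1/s$.

**Conclusion** With a lower KL weight on shared blocks and a private-first encoder, the guarantee for the $\ell_0$ penalty holds at every local minimum of a masked VAE. Our results concern linear decoders with wide blocks and an optimal encoder. The constants in Theorem 2.3 come from a compactness argument and are not explicit. Explicit constants and nonlinear decoders are left for future work.

## References

Anonymous. Learning switchable representation with masked decoding and sparse encoding. Manuscript submitted to ICML.

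Chindris, C. and Kline, D. Simultaneous robust subspace recovery and semi-stability of quiver representations. *J. Algebra*, 577, 2021.

Cui, C. and Xu, G. Statistical analysis of block structured latent variable models. arXiv:2608.10328, 2026.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.

Dang, H., Tran, T., Nguyen, T., and Ho, N. Beyond vanilla variational autoencoders: Detecting posterior collapse in conditional and hierarchical variational autoencoders. *ICLR*, 2024.

Gu, Y., Liao, K., and Cai, T. Unveiling invariant and transferable latent factors across heterogeneous environments via ATLAS. arXiv:2607.18209, 2026.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

King, A. D. Moduli of representations of finite dimensional algebras. *Quart. J. Math.*, 45, 1994.

Kubo, F. and Ando, T. Means of positive linear operators. *Math. Ann.*, 246, 1980.

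Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.*, 7, 2013.

Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

Moran, G. E. and Krishnan, A. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.

Prothero, J. et al. Data integration via analysis of subspaces (DIVAS). arXiv:2212.00703, 2022.

Shi, N. and Kontar, R. A. Personalized PCA: Decoupling shared and unique features. *JMLR*, 25, 2024.

Shrestha, S. and Fu, X. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025.

Wiesel, A. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 60, 2012.

Wipf, D. Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations. *ICML*, 2023.

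Xu, D., Yao, D., Lachapelle, S., Taslakian, P., von Kügelgen, J., Locatello, F., and Magliacane, S. A sparsity principle for partially observable causal representation learning. *ICML*, 2024.

Yang, Y. and Ma, C. Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336, 2025.

Zhang, T. Robust subspace recovery by Tyler's M-estimator. *Information and Inference*, 5, 2016.

# A. Proof of Theorem 2.1

Put $\theta_J=\lambda_J-\sum_{I:\,p(I)=J}\lambda_I$, so that $\sum_{I\subseteq J}\theta_I=\lambda_J$. A *flag* is a family of subspaces of $\mathbb R^d$ with $T_o=0$ and $T_{p(J)}\subseteq T_J$. It is *feasible* if $V_k\subseteq T_k$ for all $k$. Its increments are $\delta_J=\dim T_J-\dim T_{p(J)}$, and its cost is

$$r(T)=\sum_J\lambda_J\delta_J=\sum_J\theta_J\dim T_J .$$

The flag of a representation of $X_0$ is feasible and has $\delta_J\le m_J$.

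For a flag $T$ with projectors $P_J$ and a matrix $Y\in\mathbb R^{n\times d}$, put

$$Y_J=Y^{(J)}(P_J-P_{p(J)}),\qquad \mathcal U_J=\sum_{I\subseteq J}\operatorname{col}(Y_I).$$

Let $\Pi_J$ project onto the orthogonal complement of $\sum_{I\subsetneq J}\mathcal U_I$ in $\mathcal U_J$, and set $R_J(T,Y)=\Pi_JY$. The read-out is $\hat X_J=R_J(\hat T,X)$.

**Lemma A.1.**

*(i) If $(Z,W)$ is any representation of $Y$ with flag $T$, then $\mathcal U_J\subseteq\sum_{I\subseteq J}\operatorname{col}(Z_I)$.*

*(ii) Taking the flag is a bijection from the cheapest orthogonal representations of $X_0$, up to mixing, to the cheapest feasible flags. For such a representation, $Z_J$ has full column rank, the rows of $W_{\ge J}$ are a basis of $T_J$, and $Z_JW_J=R_J(T,X_0)$.*

*(iii) Let $T$ be a cheapest feasible flag. Near $(T,X_0)$, among flags with the same increments, $\dim\mathcal U_J=\sum_{I\subseteq J}\delta_I$ and $R_J$ is Lipschitz in the projectors and in $Y$.*

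*Proof.* (i) For $I\supsetneq J$ we have $W_I(P_J-P_{p(J)})=0$. Hence $Y_J=\sum_{I\subseteq J}Z_IW_I(P_J-P_{p(J)})$.

(ii) Let $T$ be feasible and $Y=X_0$, so that $\sum_JY_J=X_0$. The range of $\Pi_J$ is supported on the rows of $J$ and has dimension at most $\delta_J$. These ranges are mutually orthogonal, by construction for nested sets and by their supports for disjoint sets. Their sum contains $\operatorname{col}(X_0)$. So $X_0=\sum_J\Pi_JX_0$ gives an orthogonal representation with widths $\operatorname{rank}\Pi_J\le\delta_J$. The minimum costs of flags and of orthogonal representations are therefore equal. In particular, a cheapest representation has a cheapest flag, whose increments equal its widths.

If $T$ is cheapest, this forces $\operatorname{rank}\Pi_J=\delta_J$, and hence $\dim\mathcal U_J=\sum_{I\subseteq J}\delta_I$. The rows of $\Pi_JX_0=\sum_{I\supseteq J}\Pi_JY_I$ lie in $T_J$. So the flag of the constructed representation lies in $T$. It has the same increments, and thus equals $T$. This proves surjectivity.

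Now let $(Z,W)$ be any cheapest orthogonal representation with flag $T$. Since $m_J=\delta_J$, the rows of $W_{\ge J}$ are a basis of $T_J$. By dimension, the inclusion in (i) is an equality and each $Z_J$ has full column rank. Orthogonality gives $\operatorname{range}\Pi_J=\operatorname{col}(Z_J)$, so $Z_JW_J=R_J(T,X_0)$. A full-rank factorization is unique up to mixing, which proves injectivity.

(iii) The matrix $[Y_I]_{I\subseteq J}$ always has rank at most $\sum_{I\subseteq J}\delta_I$, and attains this rank at $(T,X_0)$. Its rank is thus locally constant, so the projector onto $\mathcal U_J$ is locally Lipschitz. Finally, $\Pi_J$ is this projector minus those of the children of $J$. ∎

*Proof of Theorem 2.1.* (a) Cheapest feasible flags exist, because $r$ takes finitely many values. Let $T,T'$ be two of them. The blockwise sum and intersection are feasible flags, and

$$r(T+T')+r(T\cap T')=r(T)+r(T').$$

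So both are cheapest. By the assumption on the weights, they have the same increments. Hence $T+T'=T\cap T'$, that is, $T=T'$. Lemma A.1(ii) finishes the proof.

(b) Among feasible flags with $T_{\rm sh}=U$, the unique cheapest one has $T_k=U+V_k$. Its cost is

$$\varphi(U)=\sum_k\dim V_k-h(U)+\lambda\dim U .$$

By the rank assumptions, $(Z,W)$ has this flag for $U=S$, and its cost is $\varphi(S)$. So it is identified exactly when $S$ is the unique minimizer of $\varphi$.

Condition (2) says that $\varphi(U)>\varphi(S)$ for all $U\ne S$ comparable with $S$, so it is necessary. Conversely, $V_k\cap(U+S)\supseteq(V_k\cap U)+(V_k\cap S)$ gives

$$\varphi(U)+\varphi(S)\ge\varphi(U+S)+\varphi(U\cap S).$$

Under (2), the right side exceeds $2\varphi(S)$ for every $U\neq S$. ∎

*The special cases.* Under the kernel condition, each $Z_{\rm sh}^{(k)}$ has full column rank. Orthogonality then gives $W_{\rm sh}=(Z_{\rm sh}^{(k)})^+X_0^{(k)}$, so $S\subseteq V_k$. Every ratio on the right of (2) therefore equals $L$.

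If $\bigcap_kV_k=S$, the codimensions of the spaces $(V_k\cap U)/S$ in $U/S$ sum to at least $\dim(U/S)$. So the left side of (2) is at most $L-1$. If the decoder is injective, these spaces are independent and the left side is at most $1$.

Finally, let $\bigcap_kV_k=S$ and $0<\lambda<L$, and require competitors to obey the kernel condition. In a cheapest competitor the common kernel is zero, since removing it lowers the cost. By the same formula, its shared space $U$ lies in $\bigcap_kV_k=S$. Its cost is at least $\varphi(U)=\varphi(S)+(L-\lambda)(\dim S-\dim U)$, so $U=S$ and its widths are the true ones. It is then also cheapest for any $\lambda'\in(L-1,L)$, and so equals the truth up to mixing.

# B. Details of the VAE and proof of Theorem 2.2

*Derivation of (4).* Let $\Sigma\succ0$ and $M=\hat W^\top\hat W/\beta$. The Gibbs variational formula and a Gaussian integral give

$$\min_q\Big\{\tfrac12\mathbb E_q\,(y-\hat W^\top z)^\top\Sigma^{-1}(y-\hat W^\top z)+\beta\,\mathrm{KL}(q\|N(0,\mathrm{Id}))\Big\}=\tfrac12y^\top(\Sigma+M)^{-1}y+\tfrac\beta2\log\frac{\det(\Sigma+M)}{\det\Sigma}.\tag{7}$$

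The optimal $q$ is Gaussian with mean $\beta^{-1}\hat W(\Sigma+M)^{-1}y$.

Apply (7) to the blocks $J\ni k$ in reverse encoding order, with $\Sigma=\Sigma_{p(J)}$ and $y=y_J:=x-\sum_{k\in I\subsetneq J}\hat W_I^\top z_I$. Averaging over samples gives (4). Also $\mathbb E\,y_{p(J)}=\Sigma_{p(J)}\Sigma_J^{-1}\mathbb E\,y_J$, so $\Sigma_J^{-1}\mathbb E\,y_J=\Sigma_k^{-1}x$. This gives the formula for $\hat Z_J$.

*A slightly more general problem.* Fix $\Sigma_o\succ0$, matrices $\Gamma_k\succeq0$ and symmetric matrices $B_J$. Call $\Sigma=(\Sigma_J)_J$ *admissible* if

$$\Sigma_J\succ0\quad\text{and}\quad M_J:=\Sigma_J-B_J\Sigma_{p(J)}B_J\succeq0\qquad\text{for all }J.$$

Put

$$G(\Sigma)=\sum_J\theta_J\log\det\Sigma_J+\sum_k\operatorname{tr}(\Sigma_k^{-1}\Gamma_k).$$

The map $M\mapsto\Sigma$ is an affine bijection. Let $\Lambda_J$ be the gradient of $G$ with respect to $M_J$. An admissible point is a *KKT point* if $\Lambda_J\succeq0$ and $\Lambda_JM_J=0$ for all $J$.

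The VAE is the case $B_J=\mathrm{Id}$. There $F-G$ is constant, and

$$\Lambda_J=\sum_{I\subseteq J}\theta_I\Sigma_I^{-1}-\sum_{k\in J}\Sigma_k^{-1}\Gamma_k\Sigma_k^{-1}.\tag{8}$$

**Lemma B.1.** *Let $\Sigma,\Sigma'$ be admissible and $t\in[0,1]$. All operations below are blockwise.*

*(i) Along any smooth admissible path starting at a KKT point, the initial derivative of $G$ is nonnegative.*

*(ii) The points $A_t=(1-t)\Sigma+t\Sigma'$ and $A'_t=(t\Sigma^{-1}+(1-t)\Sigma'^{-1})^{-1}$ are admissible, and*

$$G(A_t)+G(A'_t)\le G(\Sigma)+G(\Sigma').$$

*(iii) If all $B_J=\mathrm{Id}$, the path $\Sigma\#_t\Sigma'=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^t\Sigma^{1/2}$ is admissible, and $G$ is convex along it.*

*Proof.* (i) Since $\Lambda_JM_J(0)=0$, the derivative equals $\lim_{t\downarrow0}t^{-1}\sum_J\operatorname{tr}(\Lambda_JM_J(t))\ge0$.

(ii) The constraint $M_J\succeq0$ says that $\|\Sigma_J^{-1/2}B_J\Sigma_{p(J)}^{1/2}\|\le1$. This is equivalent to

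$$B_J\Sigma_J^{-1}B_J\preceq\Sigma_{p(J)}^{-1}.\tag{9}$$

So the constraint is convex both in $\Sigma$ and in $\Sigma^{-1}$, which proves admissibility. The identity $\Sigma^{-1}A_t\Sigma'^{-1}=(A_t')^{-1}$ gives $\det A_t\det A_t'=\det\Sigma\det\Sigma'$ in each block. Operator convexity of the inverse gives $A_t^{-1}+(A_t')^{-1}\preceq\Sigma^{-1}+\Sigma'^{-1}$. These two facts yield the inequality.

(iii) The weighted geometric mean $\#_t$ is monotone in both arguments and commutes with invertible congruences (Kubo and Ando, 1980). Monotonicity gives admissibility. Along the path each $\log\det$ is affine in $t$, so the signs of the $\theta_J$ do not matter. Each trace term is a nonnegative combination of exponentials in $t$. ∎

*Proof of Theorem 2.2.* All terms of (4) are nonnegative. A bound on $F$ therefore bounds each $\log\det(\mathrm{Id}+\Sigma_{p(J)}^{-1}M_J)$, and hence each $M_J$ by induction down the hierarchy. So the minimum is attained.

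At a second-order stationary point, $\hat W_J\Lambda_J=0$. If $\hat W_J$ is invertible, then $\Lambda_J=0$. Otherwise choose a unit vector $u$ with $\hat W_J^\top u=0$. Replacing $\hat W_J$ by $\hat W_J+tuv^\top$ adds $t^2vv^\top/\beta_J$ to $M_J$, so $v^\top\Lambda_Jv\ge0$ for every $v$. Thus $\Sigma$ is a KKT point. By Lemma B.1(i) and (iii), it is a global minimizer.

For uniqueness, regard (4) as a function of $\Sigma$. It is affine in $\lambda$, and the admissible set does not depend on $\lambda$. The minimum value is therefore concave in $\lambda$, and so differentiable almost everywhere. Every minimizer supplies the supergradient $(\log\det\Sigma_J-\log\det\Sigma_{p(J)})_J$. At a point of differentiability, all minimizers thus have the same values $\det\Sigma_J$.

If $\Sigma,\Sigma'$ are minimizers, so is $(\Sigma+\Sigma')/2$, by Lemma B.1(ii). Strict concavity of $\log\det$ forces $\Sigma=\Sigma'$. This determines each $\hat W_J^\top\hat W_J$, and hence $\hat W_J$ up to an orthogonal factor. ∎

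# C. Proof of Theorem 2.3

By Lemma A.1, the true flag $T$ is the unique cheapest feasible flag. By the proof of Theorem 2.2, the point $\Sigma$ given by $\hat W$ is a KKT point and a global minimizer. Constants in $O(\cdot)$ depend only on $(Z,W)$ and $\beta$.

**Step 1: rescaling.** Let $\sigma\le1$ and $P_J^\perp=\mathrm{Id}-P_J$. Put

$$D_J=P_J+\sigma P_J^\perp,\qquad\tilde\Sigma_J=D_J^{-1}\Sigma_JD_J^{-1}.$$

In these variables we have the problem of Appendix B, with an objective $\tilde G$ that differs from $F$ by a constant. Its parameters are $\tilde\Sigma_o=\mathrm{Id}$, $\tilde\Gamma_k=\tilde X_k^\top\tilde X_k$ and

$$B_J=P_{p(J)}+\sigma(P_J-P_{p(J)})+P_J^\perp,\qquad \tilde X_k=X^{(k)}D_k^{-1}=X_0^{(k)}+E^{(k)}P_k+\sigma^{-1}E^{(k)}P_k^\perp .$$

Moreover $\tilde M_J=D_J^{-1}M_JD_J^{-1}$ and $\tilde\Lambda_J=D_J\Lambda_JD_J$, so $\tilde\Sigma$ is a KKT point.

The $\tilde X_k$ are bounded, and the point with all blocks equal to $\mathrm{Id}$ is admissible. Hence $\tilde G(\tilde\Sigma)\le\tilde G(\mathrm{Id})\le K_0$ for a constant $K_0$. By Lemma B.1(iii) and congruence invariance, $(\tilde\Sigma_J^{\,t})_J$ is admissible with $\tilde G\le K_0$ for all $t\in[0,1]$.

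**Step 2: the matrices $\log\tilde\Sigma_J$ are uniformly bounded for small $\sigma$.** Suppose not. Then there is a sequence of instances with $\sigma\to0$ and $\tilde\Sigma_J=e^{\tau H_J}$, where $\tau\to\infty$, $\max_J\|H_J\|=1$ and $H_o=0$. Pass to a subsequence along which $H_J$ and $\tilde X_k$ converge, and keep the same symbols for the limits.

In the limit $B_J=P_{p(J)}+P_J^\perp$ and $\tilde X_kP_k=X_0^{(k)}$. By Step 1 and (9), for every $t\ge0$ and $v\in\mathbb R^d$,

$$\|e^{-tH_J/2}B_Jv\|\le\|e^{-tH_{p(J)}/2}v\|,\qquad t\sum_J\theta_J\operatorname{tr}H_J+\sum_k\|\tilde X_ke^{-tH_k/2}\|_F^2\le K_0 .$$

Let $N_J(s)$ be the span of the eigenvectors of $H_J$ with eigenvalue at least $s$. A vector $v$ lies in $N_J(s)$ exactly when $\|e^{-tH_J/2}v\|=O(e^{-ts/2})$ as $t\to\infty$. Since exponential growth dominates linear growth, the two inequalities imply

$$B_JN_{p(J)}(s)\subseteq N_J(s),\qquad\operatorname{row}(\tilde X_k)\subseteq N_k(0),\qquad\sum_J\theta_J\operatorname{tr}H_J\le0.\tag{10}$$

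Fix $s$ and define, also for $J=o$,

$$T_J^-=P_JN_J(s),\qquad T_J^+=T_J\oplus\big(N_J(s)\cap T_J^\perp\big).$$

Rank–nullity gives $\dim N_J(s)=\dim T_J^-+\dim T_J^+-\dim T_J$.

Both families increase from parent to child. For $T^-$, this follows from (10) and $P_JB_J=P_{p(J)}$. For $T^+$, take $v\in N_{p(J)}(s)\cap T_{p(J)}^\perp$. Then $P_J^\perp v=B_Jv\in N_J(s)$, so $v=P_Jv+P_J^\perp v\in T_J^+$. Since $T_o^-=0$, the family $T^-$ is a flag. There are now two cases.

- If $s>0$, then $N_o(s)=0$, so $T^+$ is a feasible flag. Hence
$$\sum_J\theta_J\dim N_J(s)=r(T^-)+\big(r(T^+)-r(T)\big)\ge0 .$$
Equality requires $T^-=0$ and $T^+=T$, that is, $N_J(s)=0$ for all $J$.

- If $s\le0$, then $T_o^+=\mathbb R^d$, so every $T_J^+=\mathbb R^d$. The flag $T^-$ is feasible, because $T_k^-\supseteq\operatorname{row}(\tilde X_kP_k)=V_k$. Hence
$$\sum_J\theta_J\big(\dim N_J(s)-d\big)=r(T^-)-r(T)\ge0 .$$
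Equality requires $T^-=T$, that is, $N_J(s)=\mathbb R^d$ for all $J$.

Some $H_J$ has a nonzero eigenvalue, so one of these inequalities is strict on an interval of values of $s$. We also have

$$\operatorname{tr}H_J=\int_0^\infty\dim N_J(s)\,ds+\int_{-\infty}^0\big(\dim N_J(s)-d\big)\,ds .$$

Thus $\sum_J\theta_J\operatorname{tr}H_J>0$, contradicting (10). So there is a constant $K_1$ such that, for small $\sigma$,

$$K_1^{-1}D_J^2\preceq\Sigma_J\preceq K_1D_J^2,\qquad\Sigma_J=P_J\tilde\Sigma_JP_J+O(\sigma).\tag{11}$$

**Step 3: proof of (a).** We show by induction down the hierarchy that $\hat P_J=P_J+O(\sigma)$. Put $\Delta=P_J-P_{p(J)}$, which has rank $m_J$, and $Q=\mathrm{Id}-\hat P_{p(J)}$. By the induction hypothesis, $P_JQ=\Delta+O(\sigma)$.

So $QP_JQ$ has $m_J$ eigenvalues near $1$, and its other eigenvalues are $O(\sigma^2)$. By (11), $Q\Sigma_JQ$ has $m_J$ eigenvalues bounded away from zero, and the rest are $O(\sigma^2)$. For small $\sigma$, the threshold selects exactly the former.

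Also $Q\Sigma_JQ=\Delta\tilde\Sigma_J\Delta+O(\sigma)$, and the nonzero eigenvalues of $\Delta\tilde\Sigma_J\Delta$ are at least $K_1^{-1}$. Because of this gap, the selected spectral projector is $\Delta+O(\sigma)$. This completes the induction. Lemma A.1 now gives

$$\hat X_J=R_J(\hat T,X)=R_J(T,X_0)+O(\sigma)=Z_JW_J+O(\sigma).$$

**Step 4: the limit problem under (5).** Consider the rescaled problem with $B_J=P_{p(J)}+P_J^\perp$ and $\tilde X_k=X_0^{(k)}$. The choice $\tilde M_J=W_J^\top C_JW_J$ gives

$$\tilde\Sigma_J=\sum_{I\supseteq J}W_I^\top C_IW_I+P_J^\perp .$$

The rows of $W_{\ge J}$ are a basis of $T_J$. So this point is admissible exactly when all $C_J\succ0$. Using $Z_J^\top Z_J=\lambda_J\mathrm{Id}$, its value is

$$\tilde G=\sum_J\lambda_J\big(\log\det C_J+\operatorname{tr}C_J^{-1}\big)+\text{const}.\tag{12}$$

The only critical point of (12) has all $C_J=\mathrm{Id}$. Call it $\Sigma^*$. It satisfies $W_{\ge I}(\Sigma_I^*)^{-1}W_{\ge I}^\top=\mathrm{Id}$ for all $I$.

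We compute the gradients $\Lambda_J^*$ at $\Sigma^*$. Let $\Psi_I$ be the partial gradient of $\tilde G$ in $\tilde\Sigma_I$. It equals $\theta_I(\Sigma_I^*)^{-1}$, minus $(\Sigma_k^*)^{-1}\tilde\Gamma_k(\Sigma_k^*)^{-1}$ when $I=k$ is a singleton. In particular $\Psi_I=P_I\Psi_IP_I+\theta_IP_I^\perp$. For $I\subseteq J$, the matrix $\tilde M_J$ enters $\tilde\Sigma_I$ through congruence by $P_J+P_I^\perp$. Hence

$$\Lambda_J^*=P_J\Big(\sum_{I\subseteq J}\Psi_I\Big)P_J+\sum_{I\subseteq J}\theta_IP_I^\perp .$$

The second term equals $\lambda_JP_J^\perp-\sum_{I\subsetneq J}\lambda_I(P_I-P_{p(I)})$. It vanishes on $T_J$ and is positive definite on $T_J^\perp$, by the first condition in (5). For the first term, orthogonality and the normalization give

$$W_{\ge J}\Lambda_J^*W_{\ge J}^\top=\lambda_J\mathrm{Id}-Z_{\ge J}^{(J)\top}Z_{\ge J}^{(J)}=\begin{pmatrix}\lambda_J\mathrm{Id}-Z_{>J}^{(J)\top}Z_{>J}^{(J)}&0\\0&0\end{pmatrix}.$$

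The upper block is positive definite by the second condition in (5). Thus $\Lambda_J^*\succeq0$ and $\ker\Lambda_J^*=\operatorname{row}(W_J)$. So $\Sigma^*$ is a KKT point.

It is the only one. Let $\Sigma'$ be any KKT point, with increments $M_J'$, and apply Lemma B.1(ii) to $\Sigma^*$ and $\Sigma'$. The initial derivatives of $\tilde G$ along $A_t$ and $A_t'$ have a nonpositive sum. Each is nonnegative by Lemma B.1(i), so both vanish. The first equals $\sum_J\operatorname{tr}(\Lambda_J^*M_J')$, and therefore $\operatorname{range}M_J'\subseteq\operatorname{row}(W_J)$. So $\Sigma'$ lies in the family above. By Lemma B.1(i) it is a critical point of (12), and hence equals $\Sigma^*$.

**Step 5: exact ranks.** Take any sequence of instances with $\sigma\to0$ and $\|E\|/\sigma\to0$. By Step 2, the points $\tilde\Sigma$ stay in a compact set of positive definite matrices. The KKT conditions are closed under limits of $(B,\tilde\Gamma,\tilde\Sigma)$, so Step 4 gives $\tilde\Sigma\to\Sigma^*$.

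Eventually, then, $\operatorname{rank}\tilde M_J\ge m_J$ and $\operatorname{rank}\tilde\Lambda_J\ge d-m_J$. Since $\tilde\Lambda_J\tilde M_J=0$, we get $\operatorname{rank}\hat W_J=m_J$. The sequence was arbitrary, so there are $c,\sigma_0>0$ for which this holds whenever $\sigma\le\sigma_0$ and $\|E\|\le c\sigma$.

**Step 6: the error in (b).** Write $M_J=\bar W_J^\top\bar W_J$ with $\bar W_J\in\mathbb R^{m_J\times d}$, and put $\bar Z_J=\sum_{k\in J}X^{(k)}\Sigma_k^{-1}\bar W_J^\top$. Then

$$\bar Z_J\bar W_J=\hat Z_J\hat W_J,\qquad\Sigma_J=\bar W_{\ge J}^\top\bar W_{\ge J}+\sigma^2\mathrm{Id}.$$

By (11), the $\dim T_J$ singular values of $\bar W_{\ge J}$ are bounded above and away from zero. The row space $\bar T_J$ of $\bar W_{\ge J}$ is the leading eigenspace of $\Sigma_J$, so its projector is $P_J+O(\sigma)$. Also $\bar W_{\ge J}\Sigma_J^{-1}\bar W_{\ge J}^\top=\mathrm{Id}+O(\sigma^2)$.

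For $I\supseteq J$, the KKT conditions give $\bar W_I\Lambda_J\bar W_J^\top=0$. Inserting (8), we obtain

$$\bar Z_J^\top\bar Z_J=\lambda_J\mathrm{Id}+O(\sigma^2),\qquad\bar Z_I^\top\bar Z_J=O(\sigma^2)\quad(I\supsetneq J).\tag{13}$$

For disjoint $I,J$ the product is zero.

The reconstruction $\bar X=\sum_J\bar Z_J\bar W_J$ satisfies

$$X^{(k)}-\bar X^{(k)}=\sigma^2X^{(k)}\Sigma_k^{-1}=\sigma^2\tilde X_k\tilde\Sigma_k^{-1}D_k^{-1}=O(\sigma).$$

So $(\bar T,\bar X)$ is within $O(\sigma)$ of $(T,X_0)$. By Lemma A.1(i) and (iii), its spaces $\mathcal U_J$ equal $\sum_{I\subseteq J}\operatorname{col}(\bar Z_I)$. By (13), its projectors are $\Pi_J=\lambda_J^{-1}\bar Z_J\bar Z_J^\top+O(\sigma^2)$. Therefore

$$\hat Z_J\hat W_J=R_J(\bar T,\bar X)+O(\sigma^2)=Z_JW_J+O(\sigma).\qquad∎$$

# D. Proofs of Corollary 2.4 and Proposition 2.5

*Proof of Corollary 2.4.* The assumptions give $V_k=T_k$, and the cost of $(Z,W)$ is $r(T)$. The children of a non-singleton $J$ partition it. So $\theta_J<0$, and $\theta_J\to0$ as $\beta\to(1,\dots,1)$, while $\theta_k\to\pi_k$.

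Take $\beta$ so close to $(1,\dots,1)$ that $d\sum_{|J|>1}|\theta_J|<\min_k\theta_k$. A feasible flag $T'$ with some $T_k'\ne V_k$ then costs more than $T$. Any other feasible flag has $T_J'\subseteq\bigcap_{k\in J}V_k=T_J$, so it also costs more unless it equals $T$. By Lemma A.1, the weights identify $(Z,W)$.

After normalization, $Z_{>J}^{(J)\top}Z_{>J}^{(J)}$ is block diagonal with blocks $\pi_J\beta_I\mathrm{Id}$, where $\beta_I<\beta_J$. This gives the second condition in (5). At $\beta=(1,\dots,1)$, the matrix in the first condition is $\sum_{k\in J}\pi_k(P_k-P_J)$. Its norm is below $\pi_J$, because no unit vector orthogonal to $T_J$ lies in every $T_k$ with $k\in J$. The strict inequality persists for nearby $\beta$.

In the flat case, (6) gives both conditions in (5) directly. For $U\supsetneq S$ with projector $P_U$, it also gives

$$h(U)-h(S)\le\sum_k\operatorname{tr}\big((P_U-P_{\rm sh})(P_k-P_{\rm sh})\big)<L\beta_{\rm sh}(\dim U-\dim S).$$

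The ratios on the right of (2) equal $L$. So (2) holds for $\lambda=\lambda_{\rm sh}/\lambda_k=L\beta_{\rm sh}$. ∎

*Proof of Proposition 2.5.* (a) Equal weights give $\theta_J=0$ for every non-singleton $J$, so $F$ depends only on the $\Sigma_k$. Given a minimizer, set $M_k=\Sigma_k-\sigma^2\mathrm{Id}$ and all other $M_J=0$.

(b) With independent blocks, the reconstruction term depends only on the mean and covariance of each block. Gaussian posteriors are therefore optimal. Optimizing their means and covariances gives

$$\sum_k\operatorname{tr}(\Sigma_k^{-1}\Gamma_k)+\sum_J\lambda_J\log\det(\mathrm{Id}+M_J/\sigma^2).$$

On the face where all non-singleton blocks vanish, this is (4) for the hierarchy of singletons. Let $\Sigma_k$ equal $\Gamma_k/\lambda_k$ on the range of $\Gamma_k$ and $\sigma^2\mathrm{Id}$ on its kernel. For small $\sigma$ this is a KKT point on the face, by (8), and so it minimizes the objective there.

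At this point, the gradient in a non-singleton $M_J$ is $\lambda_J\sigma^{-2}\mathrm{Id}-\sum_{k\in J}\lambda_k^2\Gamma_k^+$. For small $\sigma$ it is positive definite, and it stays so in a neighborhood. In that neighborhood, shrinking the non-singleton blocks to zero cannot increase the objective. So the point is a local minimizer.

Factorizing over coordinates can only raise the objective. It leaves the value at this point unchanged once each $\hat W_k$ is rotated to have orthogonal rows. The point therefore remains a local minimizer.

(c) Take $d=1$, so that all matrices are scalars. Applying (7) in each domain gives

$$F=\sum_k\Bigg[\frac{\Gamma_k}{\sigma^2+\sum_{J\ni k}M_J}+\pi_k\sum_{J\ni k}\beta_J\log\Big(1+\frac{M_J}{\sigma^2+\sum_{I\ni k,\ I\text{ after }J}M_I}\Big)\Bigg].$$

Choose $I,J\in\mathcal H$ that intersect and are not nested, with $I$ encoded after $J$. Let $\Gamma_k=1$ for one $k\in I\cap J$, and let all other $\Gamma_l=0$. Choose $\beta_I,\beta_J$ so that $\lambda_I=2$ and $\lambda_J=1$.

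Consider the point with $M_I=\frac12-\sigma^2$ and all other blocks zero. It minimizes $F$ along the $M_I$ axis. Its derivative in $M_J$ is at least $\beta_J\pi_{J\setminus I}\sigma^{-2}-4$, which is positive for small $\sigma$. The derivative in each remaining block is positive once the weight of that block is large enough. As in (b), the point is a local minimizer.

Its value is $2+2\log(1/(2\sigma^2))$. Using only $M_J=1-\sigma^2$ gives $1+\log(1/\sigma^2)$, which is smaller for small $\sigma$. ∎
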